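# Normality of the Nonparametric F-Statistic and Tests of Convex Hypotheses

Claude

*Autonomous unpublished manuscript*

This paper studies the difference $F$ between restricted and unrestricted sums of squared residuals when both regressions are fitted by least squares over convex sets of functions. With normal errors of bounded covariance, $F$ is asymptotically normal whenever its variance diverges. No condition on smoothness, metric entropy or the design is needed. For i.i.d. errors with finite variance, the same conclusion holds for all uniformly bounded convex classes if and only if the error law satisfies a Poincaré inequality. Resampling from the restricted fit can nevertheless fail: in an orthogonal series version of a Sobolev significance test, it rejects a true null with probability tending to one. For i.i.d. normal errors with unknown variance we give a corrected test. It is asymptotically valid for any convex null, provided that the degrees of freedom of the restricted fit are $o(T)$ and that either they or the standard deviation of the corrected statistic diverge.

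Keywords: nonparametric regression, least squares, F-test, likelihood ratio, convex restrictions, monotonicity, concavity, additive separability, Poincaré inequality, central limit theorem, bootstrap

## 1. INTRODUCTION

The most familiar way to test a restriction is to fit the model with and without it and compare the sums of squared residuals. Yatchew and Bos (1997) show that nonparametric least squares accommodates many economic restrictions, but they test these restrictions with an auxiliary kernel statistic. The direct comparison appears only in their footnote 6. There they report that the analogue of the F-statistic behaves well in simulations with bootstrap critical values, and they offer no theory for it. This paper supplies a theory for convex classes of functions. These include linear and partial linear specifications, significance, additive separability, homogeneity, monotonicity and concavity, with or without smoothness bounds.

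Two obstacles arise. First, constrained estimators are nonlinear, and for many classes no usable expansion is known. Second, the statistic is a difference of two large and nearly equal quantities, so its variance can be far smaller than bounds based on its gradient suggest. We avoid both by proving a central limit theorem for functions with a Lipschitz gradient. Its error bound involves neither the number of variables nor the length of the gradient.

Section 2 states this theorem. Section 3 applies it to the F-statistic and gives the main result, Theorem 3.3.2, which identifies exactly the i.i.d. error laws of finite variance under which normality holds for all bounded convex classes. Section 4 turns to critical values under normal errors. It shows that the ordinary bootstrap can fail, corrects it, and verifies the conditions of the corrected test for Sobolev least squares. Proofs are in the Appendix.

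Normal limits for nonparametric F and likelihood ratio statistics are known for series, local polynomial and spline estimators; see Hong and White (1995), Fan, Zhang and Zhang (2001) and Shang and Cheng (2013). For cones, see Dykstra (1991), Goldstein, Nourdin and Peccati (2017) and Wei, Wainwright and Guntuboyina (2019). The closest work is Han, Sen and Shen (2022). Assuming normal errors, they treat a simple null against a convex set and a subspace against a cone, using the second order Poincaré inequality of Chatterjee (2009). Their bounds are in total variation, whereas ours are in the Wasserstein and Kolmogorov distances. We allow any convex null, require only that the variance diverge, and characterize the admissible error laws. Other tests of shape restrictions include Baraud, Huet and Laurent (2005), Fang and Seo (2021) and Chernozhukov, Newey and Santos (2023). Tuvaandorj (2026) justifies resampling from the restricted fit in problems where the likelihood ratio converges without normalization.

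We write $|\cdot|$ for Euclidean length, $\|\cdot\|_2$ for the root mean square of a random variable or vector, and $\|\cdot\|_{HS}$ for the Frobenius norm. The vector $\xi$ is always $N(0,I_T)$, and $\Phi$ is the standard normal distribution function. Bootstrap quantities carry the superscript $B$.

## 2. CENTRAL LIMIT RESULTS

Throughout this section $H:\mathbb R^T\to\mathbb R$ is differentiable and

$$|\nabla H(y)-\nabla H(\tilde y)|\le\Lambda|y-\tilde y|\qquad\text{for all }y,\tilde y. \tag{2.1}$$

The Wasserstein distance $\mathcal W_2$ between two laws is the smallest value of $\|X-Y\|_2$ over pairs $X,Y$ having those laws.

THEOREM 2.1: *Let $s^2=\operatorname{Var}H(\xi)$. Then $\mathcal W_2\big(H(\xi)-EH(\xi),\,N(0,s^2)\big)\le\Lambda$.* ■

The proof embeds $H$ in a Brownian martingale, a device used for other central limit theorems by Eldan, Mikulincer and Zhai (2020).

A scalar random variable $\upsilon$ satisfies a *Poincaré inequality with constant $c$* if

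$$\operatorname{Var}g(\upsilon)\le c\,Eg'(\upsilon)^2 \tag{2.2}$$

for all smooth $g$ whose derivative has compact support. By approximation and Fatou's lemma, (2.2) then holds for all continuously differentiable $g$. Every log-concave law has this property (Bobkov (1999)). So does every law whose density is within constant factors of a log-concave density. Laws with a gap in their support, or with no finite exponential moment, do not.

THEOREM 2.2: *Let $\upsilon=(\upsilon_1,\dots,\upsilon_T)'$ have independent components, each satisfying (2.2) with constant $c$. Suppose that every partial derivative of $H$ is bounded by $b$ in absolute value, and that $s^2=\operatorname{Var}H(\upsilon)>0$. Then, for a universal constant $C$,*

$$\sup_z\left|P\left(\frac{H(\upsilon)-EH(\upsilon)}{s}\le z\right)-\Phi(z)\right|\le C\left(\frac{c\Lambda+\sqrt c\,b}{s}\right)^{2/5}.\qquad ■$$

The proof reveals the variables in random order. Averaging over random subsets of variables also appears in Chatterjee (2008).

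## 3. THE DISTRIBUTION OF THE F-STATISTIC

### 3.1 The Statistic

The model is

$$y_t=f_o(x_t)+\upsilon_t,\qquad t=1,\dots,T. \tag{3.1.1}$$

ASSUMPTIONS FOR THE CONVEX MODEL: *i) the $x_t$ are fixed, or are conditioned upon; ii) the restricted class $\bar{\mathfrak F}$ and the unrestricted class $\mathfrak F\supseteq\bar{\mathfrak F}$ are nonempty and convex.* ■

The design, the classes and $f_o$ may all change with $T$. Put $\theta=(f_o(x_1),\dots,f_o(x_T))'$. Let $K_0\subseteq K_1$ be the closures of the sets of vectors $(f(x_1),\dots,f(x_T))'$ generated by the two classes, and let $\Pi_0,\Pi_1$ be the projections onto them. Define

$$F=F(y)=|y-\Pi_0y|^2-|y-\Pi_1y|^2=T(s^2_{res}-s^2_{unr}),\qquad\sigma_F^2=\operatorname{Var}F.$$

This is the numerator of the conventional ratio. Estimation of the error variance is taken up in Section 4.2. We assume $\sigma_F>0$ whenever we divide by it.

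PROPOSITION 3.1.1: *$\nabla F=2(\Pi_1-\Pi_0)$, condition (2.1) holds with $\Lambda=2$, and $|\nabla F|^2\le4F$. If the functions in $\mathfrak F$ are bounded by $M$, then each partial derivative of $F$ is bounded by $4M$.* ■

### 3.2 Normal Errors

THEOREM 3.2.1: *Let $\upsilon\sim N(0,\Sigma)$ and let $\|\Sigma\|$ be the largest eigenvalue of $\Sigma$. Then for every $\theta\in\mathbb R^T$,*

$$\mathcal W_2\left(\frac{F-EF}{\sigma_F},\,N(0,1)\right)\le\frac{2\|\Sigma\|}{\sigma_F}.\qquad ■$$

The bound holds under the null, under the alternative, and when both models are wrong. It permits heteroskedasticity and serial correlation. Its order cannot be improved, since for linear models $F$ is a chi-square variable with skewness of order $1/\sigma_F$.

By comparison, the second order Poincaré inequality gives a bound of order $\|\nabla F\|_2/\sigma_F^2$, and cancellation between the two fits can make this uninformative. For example, let $K_1$ be a product of $T/2$ unit discs and $K_0$ the product of inscribed regular $k$-gons, with $\theta=0$ and $\Sigma=I$. Then $\sigma_F^2$ is of order $T/k^4$, while $\|\nabla F\|_2^2$ is of order $T/k^2$. When $T$ is of order $k^5$, that bound diverges and ours tends to zero.

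### 3.3 General Errors

THEOREM 3.3.1: *Suppose the functions in $\mathfrak F$ are bounded by $M$. Let the errors be independent, each satisfying a Poincaré inequality with constant $c$. Then for every $\theta\in\mathbb R^T$ and a universal constant $C$,*

$$\sup_z\left|P\left(\frac{F-EF}{\sigma_F}\le z\right)-\Phi(z)\right|\le C\left(\frac{c+\sqrt c\,M}{\sigma_F}\right)^{2/5}.\qquad ■$$

The theorem applies to bounded monotone or concave functions of any number of variables. The classes need not be Donsker, and the estimators need not even be consistent.

One might expect the Poincaré inequality to be a convenience that moment conditions could replace. In fact it is necessary.

THEOREM 3.3.2: *Let the errors be i.i.d. with a fixed law $P_\upsilon$ having mean zero and finite positive variance. The following are equivalent.*

*(a) $P_\upsilon$ satisfies a Poincaré inequality.*

*(b) $(F-EF)/\sigma_F\xrightarrow{D}N(0,1)$ along every sequence of sample sizes $T$, closed convex sets $K_0\subseteq K_1\subseteq[-1,1]^T$ and vectors $\theta\in K_0$ for which $\sigma_F\to\infty$.*

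*If (a) fails, there is such a sequence along which the limit is the standardized version of $\max(Z,0)$, where $Z\sim N(0,1)$.* ■

In particular, bounded support of the errors does not suffice. The theorem has a parallel in Gozlan, Roberto and Samson (2015), who characterize the Poincaré inequality by dimension free concentration.

## 4. TESTING

### 4.1 Resampling From the Restricted Fit

Normality reduces the choice of a critical value to finding a mean and a variance, both of which depend on $f_o$. The ordinary bootstrap evaluates them at the restricted estimate. We show that this can fail badly.

Let $T=n^2$ and index coordinates by $(j,k)\in\{1,\dots,n\}^2$. They may be regarded as coefficients in an orthonormal product basis on a grid, where $k=1$ corresponds to functions that are constant in the second regressor. For fixed $m\ge1$ and $L>0$ put

$$K_1=\Big\{\vartheta:\sum_{j,k}(jk)^{2m}\vartheta_{jk}^2\le TL\Big\},\qquad K_0=\{\vartheta\in K_1:\vartheta_{jk}=0\text{ for }k\ge2\}. \tag{4.1.1}$$

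This is the orthogonal series analogue of a significance test in the tensor product Sobolev ball of Yatchew and Bos.

THEOREM 4.1.1: *In (4.1.1) let $\theta=0$, and let the errors be i.i.d. $N(0,1)$ and known to be so. Put $F^B=F(\Pi_0y+\xi^B)$. Then $P(F^B\ge F\mid y)\xrightarrow{P}0$. Hence the bootstrap test at any fixed level rejects with probability tending to one.* ■

The restricted estimate spends its smoothness allowance on fitting noise. In the bootstrap samples this noise becomes signal, which competes for the same allowance and makes $F^B$ too small. The shortfall is at least of order $T^{1/(2m+1)}$. This rate is very slow when $m=4$, so the result is compatible with good behaviour in small simulations.

### 4.2 A Corrected Test

From now on the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma$ unknown. Let $\hat\theta=\Pi_0y$ and $\hat\sigma^2=s^2_{res}$, and generate $y^B=\hat\theta+\hat\sigma\xi^B$. Define the corrected centre

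$$\hat F=E^BF(y^B)+2(y-\hat\theta)'E^B(\Pi_1y^B-\Pi_0y^B). \tag{4.2.1}$$

The second term removes the first order effect of estimating $\theta$, in the manner of Neyman (1959).

Let $\tau(\vartheta,\varsigma)$ be the residual standard deviation in the population linear regression of $F(\vartheta+\varsigma\xi)$ on $1$, $\xi$ and $|\xi|^2$. Put $\tau=\tau(\theta,\sigma)$ and $\hat\tau=\tau(\hat\theta,\hat\sigma)$. Following Meyer and Woodroofe (2000), define the degrees of freedom of the restricted fit by

$$\hat d=\sum_t\partial\hat\theta_t/\partial y_t,\qquad d=E\hat d.$$

With $z_\alpha=\Phi^{-1}(1-\alpha)$, the test rejects when

$$F>\hat F+z_\alpha\hat\tau+5\hat\sigma^2\hat d. \tag{4.2.2}$$

It uses only the two least squares procedures. There is no bandwidth and no sample splitting.

THEOREM 4.2.1: *Let $T\to\infty$ along any sequence of convex models with $\theta\in K_0$, $d=o(T)$ and $\tau/\sigma^2+d\to\infty$. Then:*

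*(a) the rejection probability of (4.2.2) has limit superior at most $\alpha$;*

*(b) if also $d=o(\tau/\sigma^2)$, then $(F-\hat F)/\hat\tau\xrightarrow{D}N(0,1)$ and the rejection probability tends to $\alpha$.* ■

The conditional moment test of Yatchew and Bos requires the restricted estimation error to be negligible relative to the spread of the statistic. Here a condition of that kind is needed only for exact size.

To describe power, measure the complexity of the unrestricted class by

$$W=\sigma^{-2}\sup_{\vartheta\in K_1}E\sup_{z\in K_1}\big[2\upsilon'(z-\vartheta)-|z-\vartheta|^2\big].$$

THEOREM 4.2.2: *We always have $d\le W$. Let $\theta\in K_1$ and $\rho=|\theta-\Pi_0\theta|$. If $T\to\infty$, $W=o(T)$ and $\rho^2/(\sigma^2(1+W))\to\infty$, then the rejection probability tends to one.* ■

### 4.3 Sobolev Least Squares

ASSUMPTIONS FOR THE SOBOLEV MODEL: *i) the $x_t$ are i.i.d. with law $P_x$ on $[0,1]^q$ and are independent of the errors, which are i.i.d. $N(0,\sigma^2)$; ii) $\mathfrak F=\{f\in\mathcal H^m:\|f\|^2_{Sob}\le L\}$ is the Sobolev ball of Yatchew and Bos, with $m>q/2$; iii) $\bar{\mathfrak F}\subseteq\mathfrak F$ is convex and closed in supnorm; iv) $f_o\in\bar{\mathfrak F}$ and $\|f_o\|^2_{Sob}<L$; v) none of these objects changes with $T$.* ■

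The supnorm entropy of this ball is $O(\delta^{-q/m})$. Standard chaining (Van de Geer (1990)) therefore gives $W=O(T^{q/(2m+q)})=o(T^{1/2})$ for every design.

PROPOSITION 4.3.1: *With limits taken in probability over the design:*

*(a) $d=o(T)$ and $\tau+d\to\infty$, so the test is asymptotically valid;*

*(b) if $\bar{\mathfrak F}-f_o$ has an infinite dimensional orthogonal complement in $L_2(P_x)$, then $\sigma_F\ge\tau\to\infty$, so $F$ is asymptotically normal given the design;*

*(c) if $\bar{\mathfrak F}$ is finite dimensional, the rejection probability tends to $\alpha$.* ■

Part (a) covers monotonicity and concavity whether or not the constraints bind. When $P_x$ has a positive density, part (b) covers significance and additive separability.

By Theorem 4.2.2, the test detects alternatives in $\mathfrak F$ whose mean squared distance from the null is of larger order than the estimation rate $T^{-2m/(2m+q)}$. For monotonicity and convexity in univariate Hölder balls, Juditsky and Nemirovski (2002) show that no test improves on the estimation rate by more than logarithmic factors. For linear hypotheses, other tests can do better than our guarantee.

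## 5. CONCLUDING REMARKS

Once its variance is large, the nonparametric F-statistic is approximately normal for reasons that depend only on convexity, boundedness and the error law. With normal errors, boundedness can be dropped as well. Theorem 4.1.1 shows that locating the distribution is a separate problem, which the ordinary bootstrap need not solve.

Several limits should be noted. Multiplicative separability and the Afriat inequalities define nonconvex classes and are not covered. The corrected test is justified only for i.i.d. normal errors, and it may be conservative when $d$ is comparable to $\tau/\sigma^2$ or larger. The classes must be chosen independently of the errors, so a Sobolev bound cross-validated on the same sample is also not covered.

## APPENDIX - PROOFS

PROOF OF THEOREM 2.1: Let $\beta_u$ be Brownian motion in $\mathbb R^T$ and put $v_u=E[\nabla H(\beta_1)\mid\beta_u]$. By the Clark-Ocone formula and Lévy's characterization,

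$$H(\beta_1)-EH=\int_0^1v_u'\,d\beta_u=\int_0^1|v_u|\,d\tilde\beta_u$$

for a scalar Brownian motion $\tilde\beta$. The vector $v_u$ is a $\Lambda$-Lipschitz function of $\beta_u$, so the Gaussian Poincaré inequality gives $\operatorname{Var}|v_u|\le\Lambda^2u$.

Split the last integral into $\int E|v_u|\,d\tilde\beta_u$, which is normal, and a remainder. By the Itô isometry the two parts are uncorrelated, and the remainder has variance $e^2=\int_0^1\operatorname{Var}|v_u|\,du\le\Lambda^2/2$. Write the normal part as $(s^2-e^2)^{1/2}Z$, with $Z\sim N(0,1)$ uncorrelated with the remainder. Then

$$E(H-EH-sZ)^2=e^2+\big(s-(s^2-e^2)^{1/2}\big)^2\le2e^2\le\Lambda^2.\qquad ■$$

COMMENT: The next proof uses the continuous time theorem of Haeusler (1988). If $N_u$, $0\le u\le1$, is a square integrable martingale with $N_0=0$ and predictable variation $\langle N\rangle$, then for a universal $C$,

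$$\sup_z|P(N_1\le z)-\Phi(z)|\le C\Big(E(\langle N\rangle_1-1)^2+E\sum_u(N_u-N_{u-})^4\Big)^{1/5}.\tag{A.1}$$

PROOF OF THEOREM 2.2: Rescale so that $c=1$. Convolution with a smooth kernel preserves $\Lambda$ and $b$ and approximates $H$ uniformly, so we may assume that $H$ is twice continuously differentiable.

Let $E_i$ denote integration over $\upsilon_i$, and let $\Delta_i=I-E_i$. For $A\subseteq\{1,\dots,T\}$ and $i\notin A$ define

$$H_A=E[H\mid\upsilon_A],\qquad D_i^A=H_{A\cup i}-H_A,\qquad c_i(A)=E_i(D_i^A)^2,\qquad a(A)=\sum_{i\notin A}c_i(A).$$

Applying (2.2) to $D_i^A$ and to its square gives

$$c_i(A)\le b^2,\qquad E_i(D_i^A)^4\le c_i(A)^2+4b^2c_i(A)\le5b^2c_i(A). \tag{A.2}$$

a) *The martingale.* Take independent uniform times $\omega_1,\dots,\omega_T$ on $[0,1]$, independent of $\upsilon$, and reveal $\upsilon_i$ at time $\omega_i$. Put $A_u=\{i:\omega_i\le u\}$. Then $H_{A_u}-EH$ is a martingale ending at $H-EH$. Each unrevealed index arrives at rate $1/(1-u)$, so the total predictable variation is

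$$V=\int_0^1a(A_u)\frac{du}{1-u},\qquad EV=s^2.$$

By (A.2), the expected sum of fourth powers of the jumps is at most $5b^2s^2$. In view of (A.1), it suffices to prove

$$\operatorname{Var}V\le(64\Lambda^2+12b^2)s^2. \tag{A.3}$$

Put $\gamma(u)=Ea(A_u)/(1-u)=\sum_iEc_i(A_u\setminus i)$. Then $\int_0^1\gamma=s^2$. By Jensen's inequality $Ec_i(A)$ increases with $A$, so $\gamma$ is nondecreasing.

b) *The gradient of $a(A)$.* For functions of $\upsilon_i$, (2.2) gives $|\operatorname{Cov}(g,\phi)|\le\|g\|_2\|\phi'\|_2$. By the Riesz representation theorem there is a linear contraction $\mathcal K_i$ on $L_2$ such that

$$\operatorname{Cov}(g,\phi)=E[(\mathcal K_ig)\phi']$$

whenever $\phi'$ is bounded and continuous. Let $\mathcal K_i$ act on the $i$-th argument of functions of $\upsilon$. It commutes with $E_j$ for $j\ne i$.

Define a vector $\kappa^A$ by $\kappa_i^A=\mathcal K_iD_i^A$ for $i\notin A$ and $\kappa^A_i=0$ for $i\in A$. Then $E[|\kappa^A|^2\mid\upsilon_A]\le a(A)$. For $j\in A$,

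$$\partial_ja(A)=2\sum_{i\notin A}E_i[D_i^A\,\partial_jH_{A\cup i}]=2\sum_{i\notin A}E_i[\kappa_i^A\,\partial_i\partial_jH_{A\cup i}]=2E\big[(\nabla^2H\,\kappa^A)_j\mid\upsilon_A\big]. \tag{A.4}$$

In particular,

$$|\nabla a(A)|^2\le4\Lambda^2a(A). \tag{A.5}$$

c) *The variance of $E[V\mid\upsilon]$.* Let $G(\upsilon)$ have mean zero and variance one, with Hoeffding decomposition $G=\sum_{S\ne\emptyset}G_S$. Define vectors $U^A$ by

$$U_j^A=\sum_{S:\ j\in S\subseteq A}|S|^{-1}\mathcal K_jG_S,$$

and write $U$ when $A$ is the full index set. Then $U^A$ depends only on $\upsilon_A$, and its components outside $A$ vanish.

For fixed $j$ the summands are orthogonal, because two distinct sets containing $j$ differ at some other index. Since $P(S\not\subseteq A_u)\le|S|(1-u)$, we obtain

$$E|U|^2\le\sum_S\frac{EG_S^2}{|S|}\le1,\qquad E|U-U^{A_u}|^2\le\sum_SP(S\not\subseteq A_u)\frac{EG_S^2}{|S|}\le1-u.$$

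For fixed $A$, the definition of $\mathcal K_j$ and (A.4) give

$$E[G\,a(A)]=\sum_{S\subseteq A}E[G_S\,a(A)]=E[(U^A)'\nabla a(A)]=2E[(\kappa^A)'\nabla^2H\,U^A].$$

Let $Q_u$ be the projection onto the coordinates outside $A_u$, so that $\kappa^{A_u}=Q_u\kappa^{A_u}$. The vector $\nabla^2H\,U$ is independent of $A_u$, and $Q_u$ retains each coordinate with probability $1-u$. Therefore

$$\|Q_u\nabla^2H\,U^{A_u}\|_2\le\|Q_u\nabla^2H\,U\|_2+\Lambda\|U-U^{A_u}\|_2\le2\Lambda\sqrt{1-u}.$$

Also $\|\kappa^{A_u}\|_2^2\le(1-u)\gamma(u)$. By Cauchy-Schwarz, $E[G\,a(A_u)]\le4\Lambda(1-u)\sqrt{\gamma(u)}$, and hence $E[GV]\le4\Lambda\int_0^1\sqrt\gamma\le4\Lambda s$. Since $G$ was arbitrary,

$$\operatorname{Var}E[V\mid\upsilon]\le16\Lambda^2s^2. \tag{A.6}$$

d) *The variance of $V$ given $\upsilon$.* Let $V^j$ be $V$ with $\omega_j$ replaced by $0$. The Efron-Stein inequality gives $E\operatorname{Var}(V\mid\upsilon)\le\sum_jE(V^j-V)^2$.

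For distinct $i,j\notin A$ put

$$c_{ij}(A)=E_jc_i(A\cup j)-c_i(A)=E_iE_j\big(\Delta_i\Delta_jH_{A\cup\{i,j\}}\big)^2.$$

This is nonnegative and symmetric in $i,j$. For $j\notin A$,

$$a(A\cup j)-a(A)=-c_j(A)+\sum_{i\notin A\cup j}c_{ij}(A)+\Delta_ja(A\cup j).$$

Set $A=A_u$ and integrate over $[0,\omega_j)$ against $du/(1-u)$. The three terms yield a decomposition $V^j-V=-X_j+Y_j+Z_j$.

We use the following fact. If a continuous increasing process $X(u)$ with $X(0)=0$ is the compensator of a process with values in $[0,b^2]$, then its conditional expected remaining increase is at most $b^2$. Consequently

$$EX(1)^2=2E\int_0^1(X(1)-X(u))\,dX(u)\le2b^2EX(1).$$

The integral defining $X_j$ compensates the process that jumps from $0$ to $c_j(A_{\omega_j-})$ at time $\omega_j$. By the symmetry of $c_{ij}$, the integral defining $Y_j$ compensates $c_j(A_{u\wedge\omega_j}\setminus j)$. Both processes lie in $[0,b^2]$. Moreover $EY_j\le Ec_j(A_{\omega_j-})=EX_j$, and $\sum_jX_j=V$. Thus

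$$\sum_jEX_j^2\le2b^2s^2,\qquad\sum_jEY_j^2\le2b^2s^2.$$

For $Z_j$, note that $A_u\cup j$ is independent of $\omega_j$. Using (2.2) and then (A.5),

$$\sum_jE\big[1_{\{\omega_j>u\}}(\Delta_ja(A_u\cup j))^2\big]=\frac{1-u}{u}E\sum_{j\in A_u}(\Delta_ja(A_u))^2\le4\Lambda^2\frac{(1-u)^2}{u}\gamma(u).$$

Apply Minkowski's inequality, and then Chebyshev's integral inequality to the nondecreasing function $\sqrt\gamma$ and the decreasing function $u^{-1/2}$:

$$\Big(\sum_jEZ_j^2\Big)^{1/2}\le2\Lambda\int_0^1\sqrt{\gamma(u)/u}\,du\le4\Lambda\int_0^1\sqrt{\gamma(u)}\,du\le4\Lambda s.$$

Hence $E\operatorname{Var}(V\mid\upsilon)\le3(4b^2+16\Lambda^2)s^2$. Adding (A.6) proves (A.3). ■

PROOF OF PROPOSITION 3.1.1: The squared distance to $K_k$ has gradient $2(y-\Pi_ky)$, and the reflection $2\Pi_k-I$ is 1-Lipschitz. Hence $\nabla F=(2\Pi_1-I)-(2\Pi_0-I)$ is 2-Lipschitz. Since $\Pi_0y\in K_1$, the projection inequality gives $F\ge|\Pi_1y-\Pi_0y|^2$. In the bounded case both projections lie in $[-M,M]^T$. ■

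PROOF OF THEOREMS 3.2.1 AND 3.3.1: Apply Theorem 2.1 to $F(\theta+\Sigma^{1/2}\xi)$, for which $\Lambda=2\|\Sigma\|$. Apply Theorem 2.2 to $F(\theta+\upsilon)$ with $\Lambda=2$ and $b=4M$. ■

PROOF OF THEOREM 3.3.2: Theorem 3.3.1 shows that (a) implies (b). Suppose (a) fails, and fix $\epsilon\in(0,1)$.

a) *Two convex functions.* There is a smooth $h$ with compactly supported derivative such that $Eh=0$ and $Eh'^2<\epsilon Eh^2$. After multiplying $h$ by a small constant, we may assume $|h|\le1$, $|h''|\le1/4$ and $\int|h''|\le1/2$. Choose $n$ so that $v^2=nEh^2$ lies in $[1/\epsilon,1/\epsilon+1]$. Then $nEh'^2\le2$, and since $|h'|\le1$,

$$E\Big(\sum_{i\le n}h'(\upsilon_i)^2\Big)^2\le6. \tag{A.7}$$

Define $\psi_0$ by $\psi_0''=|h''|$ and $\psi_0(0)=\psi_0'(0)=0$, and put $\psi_1=\psi_0+h$. For $k=0,1$ we have $0\le\psi_k''\le1/2$ and $|\psi_k'|\le1$, and $\psi_k$ is affine near $\pm\infty$.

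Let $\Psi_k(y)=\sum_{i\le n}\psi_k(y_i)$. Its convex conjugate $\Psi_k^*$ is finite exactly on a compact box $I_k\subseteq[-1,1]^n$ and is continuous there. Note that $0\in I_0$. Since $\psi_k''\le1/2$, the function $\Psi_k^*(w)-|w|^2$ is convex. Hence $\pi_k(w)=\Psi_k^*(w)-|w|^2/2$ is convex, and

$$y'w-\Psi_k^*(w)\le\Psi_k(y)-|w-\nabla\Psi_k(y)|^2. \tag{A.8}$$

b) *The sets.* Let $D$ be an upper bound for $\pi_0$ and $\pi_1$ on their boxes. Take $T=n+n'$ and define

$$C_k=\Big\{(w,z)\in I_k\times\mathbb R^{n'}:\ \max_l|z_l|\le\frac{D-\pi_k(w)}{n'E|\upsilon_1|}\Big\}.$$

Put $K_0=C_0$, $K_1=\operatorname{conv}(C_0\cup C_1)$ and $\theta=0\in K_0$. These sets are compact and convex, and they lie in $[-1,1]^T$ for large $n'$.

Write the data as $(y,\tilde y)\in\mathbb R^n\times\mathbb R^{n'}$. Let $\Gamma_k$ be the maximum over $K_k$ of $y'w+\tilde y'z-(|w|^2+|z|^2)/2$, so that $F=2(\Gamma_1-\Gamma_0)$. Over the cube $\max_l|z_l|\le r$, the maximum of $\tilde y'z-|z|^2/2$ is within $n'r^2/2$ of $r\sum_l|\tilde y_l|$.

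Let $n'\to\infty$ with $n$ fixed. By the law of large numbers, in mean square, $\Gamma_0-D\to\Psi_0(y)$ and

$$\Gamma_1-D\to\max\Big\{\sum_{k=0}^1\lambda_k\big[y'w_k-\Psi_k^*(w_k)\big]+\tfrac12\lambda_0\lambda_1|w_1-w_0|^2\Big\}. \tag{A.9}$$

Here the maximum is over $w_k\in I_k$ and nonnegative weights with $\lambda_0+\lambda_1=1$.

c) *The limit.* The maximum in (A.9) is at least $\max(\Psi_0,\Psi_1)$. For an upper bound put $e_k=w_k-\nabla\Psi_k(y)$. Since $\lambda_0\lambda_1|e_1-e_0|^2\le\lambda_0|e_0|^2+\lambda_1|e_1|^2$,

$$\tfrac12\lambda_0\lambda_1|w_1-w_0|^2\le\tfrac14|\nabla\Psi_1-\nabla\Psi_0|^2+\lambda_0|e_0|^2+\lambda_1|e_1|^2.$$

By (A.8), the maximum is at most $\max(\Psi_0,\Psi_1)+\frac14\sum_ih'(y_i)^2$. Using (A.7), for $n'$ large enough,

$$F=2\max\Big(\sum_{i\le n}h(\upsilon_i),\,0\Big)+R,\qquad\|R\|_2\le2.$$

Now let $\epsilon\to0$, so that $v\to\infty$. The summands are bounded by one, so $v^{-1}\sum_ih(\upsilon_i)$ converges in law to $N(0,1)$ and has bounded fourth moments. Hence $F/(2v)$ converges to $\max(Z,0)$ in law, and its mean and variance converge as well. Thus $\sigma_F\to\infty$ and (b) fails. ■

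PROOF OF THEOREM 4.1.1: Put $N=T^{1/(2m+1)}$, so that $N/n\to0$. Write $y=(u,w)$, where $u$ collects the coordinates with $k=1$. For $a\in[0,1]$, let $g(u,a)$ be the largest reduction in the sum of squares of $u$ obtainable with allowance $aTL$. Define $\tilde g(w,a)$ in the same way. Then

$$F(u,w)=\max_a\big[\tilde g(w,1-a)+g(u,a)\big]-g(u,1). \tag{A.10}$$

By Lagrangian duality,

$$\frac{g(u,a)}N=\inf_{\ell>0}\Big[\frac1N\sum_j\frac{u_j^2}{1+\ell(j/N)^{2m}}+\ell aL\Big].$$

For a bounded function $v\ge1$ define

$$I_v(\ell)=\int_0^\infty\frac{v(x)\,dx}{1+\ell x^{2m}},\qquad\gamma_v(a)=\inf_{\ell>0}[I_v(\ell)+\ell aL].$$

For $a>0$ the minimizer $\ell_v(a)$ is the unique solution of $-I_v'(\ell)=aL$, and $\gamma_v'(a)=L\ell_v(a)$.

The law of large numbers and convexity in $\ell$ give $g(u,a)/N\xrightarrow{P}\gamma_1(a)$, together with convergence of the minimizers for $a>0$. The convergence of $g/N$ is uniform on $[0,1]$, because it is monotone in $a$ and the limit is continuous.

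The restricted fit is $\hat\theta_j=u_j/(1+\hat\ell(j/N)^{2m})$, where $\hat\ell\xrightarrow{P}\ell_1(1)$. The same argument therefore gives $g(u^B,a)/N\xrightarrow{P}\gamma_v(a)$ uniformly, with $v(x)=1+(1+\ell_1(1)x^{2m})^{-2}$. Since $v>1$, we have $\ell_v(a)>\ell_1(a)$ for all $a>0$. So there is a $\delta>0$ such that, with probability tending to one,

$$g(u^B,1)-g(u^B,a)\ge g(u,1)-g(u,a)+\delta N\qquad\text{for all }a\le\tfrac12. \tag{A.11}$$

In the dual formula for $\tilde g(w,1)/N$, the coordinates with a given $k$ contribute $I_1'(\ell)/k+o_P(1)$ to the derivative in $\ell$, and all such contributions are negative. Since $\sum1/k$ diverges, the minimizer $\tilde\ell$ tends to infinity in probability. By concavity, $\tilde g(w,1)-\tilde g(w,\frac12)\ge\tilde\ell LN/2$, whereas $g(u^B,1)=O_P(N)$. Hence, with probability tending to one, the maximum in (A.10) for $(u^B,w)$ occurs at some $a\le1/2$. By (A.11), $F(u^B,w)\le F(u,w)-\delta N$ with probability tending to one.

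Finally, $u^B$ is independent of $(w,w^B)$. Given $u^B$, the variables $F(u^B,w)$ and $F^B=F(u^B,w^B)$ have the same law. By Proposition 3.1.1, the Gaussian Poincaré inequality and the bound $F\le\tilde g(w,1)$, their conditional variance is at most $4E\tilde g(w,1)$. Taking $\ell=1$ in the dual formula shows that this is $O(N\log T)=o(N^2)$. Thus $P(F^B\ge F)\to0$, and Markov's inequality completes the proof. ■

COMMENT: In the remaining proofs we rescale so that $\sigma=1$ and $y=\theta+\xi$. For a Lipschitz map $g:\mathbb R^T\to\mathbb R^T$ we use Stein's identity and its second order form (Bellec and Zhang (2021)):

$$E\,\xi'g=E\operatorname{div}g,\qquad E(\xi'g-\operatorname{div}g)^2\le E|g|^2+E\|\nabla g\|_{HS}^2. \tag{A.12}$$

For $p=(\vartheta,r)$ with $r\ge0$, define $\nu(p)=EF(\vartheta+r\xi/\sqrt T)$, with partial derivatives $\nu_\vartheta$ and $\nu_r$. Put

$$\hat r=|y-\hat\theta|,\qquad\hat p=(\hat\theta,\hat r),\qquad\hat g=\nu_\vartheta(\hat p),\qquad h=\hat\theta-\Pi_0\theta.$$

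Then $\hat F=\nu(\hat p)+\hat g'(y-\hat\theta)$.

LEMMA 1: For every $\theta$:

(i) $|h|^2\le\xi'h$ and $E\xi'h=d$;

(ii) $\nabla\nu$ is 2-Lipschitz and $|\nu_r|\le2r$;

(iii) for any fixed vector $g_o$, $|\xi'(\hat g-g_o)|\le2\hat d+2+|R|$, where $ER^2\le E|\hat g-g_o|^2+4(d+1)$. ■

PROOF: Part (i) follows from firm nonexpansiveness of projections and (A.12). Part (ii) follows from Proposition 3.1.1, the identity $E|\vartheta+r\xi/\sqrt T|^2=|\vartheta|^2+r^2$, and

$$\nu_r=T^{-1/2}E\,\xi'\big[\nabla F(\vartheta+r\xi/\sqrt T)-\nabla F(\vartheta)\big].$$

For (iii), $\nabla\Pi_0$ is almost everywhere symmetric with eigenvalues in $[0,1]$ and trace $\hat d$, and $|\nabla\hat r|\le1$. Outside $K_0$,

$$\nabla\hat g=\nu_{\vartheta\vartheta}\nabla\Pi_0+\nu_{\vartheta r}(\nabla\hat r)',$$

while $\hat g=0$ on $K_0$. Hence $|\operatorname{div}\hat g|\le2\hat d+2$ and $\|\nabla\hat g\|_{HS}^2\le4(\hat d+1)$ almost everywhere. Now apply (A.12). ■

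PROOF OF THEOREM 4.2.1: Let $r=\sqrt T$, $p=(\theta,r)$ and $g_o=\nu_\vartheta(p)$. By Stein's identity, the regression residual that defines $\tau$ is

$$H(\xi)=F(\theta+\xi)-\nu(p)-g_o'\xi-\nu_r(p)\frac{|\xi|^2-T}{2r}.$$

Its gradient is 4-Lipschitz by Lemma 1(ii). Theorem 2.1 gives

$$\mathcal W_2\big(H,N(0,\tau^2)\big)\le4. \tag{A.13}$$

a) *Preliminary bounds.* Put $G=|\xi|^2-\hat r^2=2\xi'h-|h|^2$, which is nonnegative with mean at most $2d$. The gradients of $G$ and $|h|^2$ have length at most $2|h|$, so each has variance at most $4d$. Together with (A.12), this gives

$$\xi'h=d+O_P(\sqrt d),\qquad\hat d=d+O_P(\sqrt d).$$

Since $|\hat r-r|\le\big(\big||\xi|^2-T\big|+G\big)/r$ and $d=o(T)$, we have $E(\hat r-r)^2=O(1)+o(d)$. Consequently $\hat\sigma\xrightarrow{P}1$ and $E|\hat p-p|^2=O(1+d)$.

b) *The centre.* Direct substitution yields

$$\begin{aligned}F-\hat F-H={}&\big[\nu(p)-\nu(\hat p)-\nabla\nu(\hat p)'(p-\hat p)\big]-\xi'(\hat g-g_o)\\&+\big(\nu_r(p)-\nu_r(\hat p)\big)(\hat r-r)+\nu_r(p)\frac{(\hat r-r)^2+G}{2r}.\end{aligned}$$

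By Lemma 1, the four terms are bounded in absolute value by, respectively,

$$|h|^2+(\hat r-r)^2,\qquad2\hat d+O_P(\sqrt{1+d}),\qquad2|\hat p-p|\,|\hat r-r|,\qquad G+(\hat r-r)^2.$$

Since $|h|^2+G=2\xi'h$ and $\tau+d\to\infty$,

$$|F-\hat F-H|\le4d+o_P(\tau+d). \tag{A.14}$$

c) *The scale.* Taking a regression residual is an orthogonal projection that removes constants. Hence $|\hat\tau-\tau|$ is at most the conditional standard deviation of $F(\hat\theta+\hat\sigma\xi^B)-F(\theta+\xi^B)$. The Gaussian Poincaré inequality and $\nabla F(\theta)=0$ give

$$|\hat\tau-\tau|\le2\hat\sigma|\hat p-p|+2\sqrt T|\hat\sigma-1|=O_P(\sqrt{1+d})=o_P(\tau+d). \tag{A.15}$$

d) *Conclusion.* By (A.14) and (A.15), rejection implies $H>z_\alpha\tau+d+o_P(\tau+d)$. Pass to any subsequence along which $d/(\tau+d)\to\lambda\in[0,1]$. By (A.13), the limit superior of the rejection probability along it is at most

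$$P\big((1-\lambda)Z\ge(1-\lambda)z_\alpha+\lambda\big)\le\alpha.$$

This proves (a). If $d=o(\tau)$, then (A.13) to (A.15) show that $(F-\hat F)/\hat\tau\xrightarrow{D}N(0,1)$. Also $\hat\sigma^2\hat d/\hat\tau\xrightarrow{P}0$, which proves (b). ■

PROOF OF THEOREM 4.2.2: Let $G_1(\vartheta)$ be the inner supremum in the definition of $W$. By Lemma 1(i), $\xi'h\le2\xi'h-|h|^2\le G_1(\Pi_0\theta)$. Hence $E|h|^2\le d\le W$.

Put $e=\hat\theta-\theta$, so that $\rho\le|e|\le\rho+|h|$. Since $\theta+e/2\in K_1$, we have $\xi'e\le G_1(\theta)+|e|^2/4$. Therefore

$$F\ge|y-\hat\theta|^2-|\xi|^2=|e|^2-2\xi'e\ge\rho^2/2-2G_1(\theta)=\rho^2/2-o_P(\rho^2).$$

It remains to bound the critical value. Let $\bar\sigma=\max(1,\hat\sigma)$. Then $E\bar\sigma^2\le3+2\rho^2/T$, so $(1+W)E\bar\sigma^2=o(\rho^2)$.

Because $\hat\theta\in K_0$, $F(y^B)$ is at most the supremum defining $G_1(\hat\theta)$ with errors $\hat\sigma\xi^B$. By convexity of $K_1$, multiplying the errors by $\hat\sigma$ multiplies that supremum by at most $\bar\sigma^2$. Thus $\nu(\hat p)\le\bar\sigma^2W$. Proposition 3.1.1 then gives $|\hat g|\le2\bar\sigma\sqrt W$ and $\hat\tau\le2\bar\sigma^2\sqrt W$.

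These bounds and Lemma 1(iii), with $g_o=0$, show that $\nu(\hat p)$, $\hat g'e$, $\hat g'\xi$, $\hat\tau$ and $\hat\sigma^2\hat d$ are all $o_P(\rho^2)$. So is the right side of (4.2.2). ■

PROOF OF PROPOSITION 4.3.1: Expectations are conditional on the design. Put $J_k=E\nabla\Pi_k(y)$, so that $0\le J_k\le I$. The argument that gave $d\le W$ also gives $\operatorname{tr}J_1\le W$. Hence $\lambda=\operatorname{tr}(J_1-J_0)/T\to0$. Projecting the residual $H$ onto Hermite polynomials of degree two,

$$\tau^2\ge\tfrac12\|E\nabla^2H\|_{HS}^2=2\|J_1-J_0-\lambda I\|_{HS}^2. \tag{A.16}$$

For nonzero $g\in L_2(P_x)$, let $\mathbf g$ be its vector of values at the design points and let $u_g=\mathbf g/|\mathbf g|$. If $g\in\mathcal H^m$, then $f_o\pm\epsilon g\in\mathfrak F$ for some $\epsilon>0$. The projection inequality gives

$$\epsilon|\mathbf g'(y-\Pi_1y)|\le(y-\Pi_1y)'(\Pi_1y-\theta)\le G_1(\theta).$$

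The Gaussian Poincaré inequality gives $\|G_1(\theta)\|_2\le W+2\sqrt W=o(\sqrt T)$, while $|\mathbf g|$ is of exact order $\sqrt T$. By Stein's identity,

$$u_g'(I-J_1)u_g=E\big[(u_g'\xi)\,u_g'(y-\Pi_1y)\big]\xrightarrow{P}0.$$

Since $\mathcal H^m$ is dense in $L_2(P_x)$, this extends to every nonzero $g\in L_2(P_x)$.

Any $k$ orthonormal functions yield asymptotically orthonormal vectors $u_g$. Hence $\|J_1-\lambda I\|_{HS}^2\ge k-o_P(1)$ for every $k$. Since $\|J_0\|_{HS}^2\le d\le W$, (A.16) proves (a). If $\bar{\mathfrak F}$ is finite dimensional then $d$ is bounded, which proves (c).

For (b), take $g$ orthogonal to $\bar{\mathfrak F}-f_o$. The class $g\cdot(\bar{\mathfrak F}-f_o)$ has mean zero and $L_2(P_x)$ bracketing entropy $O(\delta^{-q/m})$, so it is Donsker. The restricted estimate is bounded, and it is consistent in $L_2(P_x)$ by $E|h|^2\le W$ and the uniform law of large numbers. Stochastic equicontinuity therefore gives $u_g'h\xrightarrow{P}0$.

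As $u_g'h$ is 1-Lipschitz in $\xi$, its fourth central moment is bounded. Thus $u_g'J_0u_g=\operatorname{Cov}(u_g'\xi,u_g'h)\xrightarrow{P}0$. Using $k$ orthonormal functions of this kind in (A.16) gives $\tau^2\ge2k-o_P(1)$ for every $k$. Theorem 3.2.1 now yields normality. ■
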